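# Simulation and Refinement Quantifiers for Knowledge and the Modal Cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulation quantifiers describe the ways in which agents can lose information, and refinement quantifiers the ways in which they can gain it. Van Ditmarsch, French, Galimullin and Kuijer axiomatized the logic with both quantifiers and an origin modality over arbitrary Kripke models. They left open the axiomatization of simulation over S5 and the complexity of simulation modal logic. We answer both questions. We let each agent have any of the fifteen frame classes of the modal cube, and give a sound and complete reduction-based axiomatization of simulation and the origin modality in every case. It also covers refinement if no agent has class K4, KD4 or S4, and otherwise refinement cannot be reduced to modal logic. We then show that satisfiability for modal logic with simulation quantifiers is PSPACE-complete over arbitrary models, and Tower-complete over S5 with at least two agents.

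## 1 Introduction

Information change can be described without naming the action that causes it. In *refinement modal logic* (RML) [2], the formula $\langle\leftleftarrows\rangle\varphi$ says that $\varphi$ holds after the agents have somehow become better informed. In *simulation modal logic* (SML), $\langle\rightrightarrows\rangle\varphi$ says that $\varphi$ holds after they have somehow become less informed. Van Ditmarsch, French, Galimullin and Kuijer [4] combine these with an *origin modality* $[\circ]$, which evaluates a formula in the model of mutual factual ignorance. Their main result is that the resulting system **ROSML** is sound and complete over the class K of all models, by reduction to modal logic.

Knowledge is interpreted on S5 models, and there the reduction axioms of [4] are unsound. An axiomatization for S5 is the first open problem of that paper. The second is the complexity of satisfiability for SML. In this contribution we obtain the following results.

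- We extend the completeness theorem of [4] to every assignment of the fifteen classes of the modal cube to the agents, provided that refinement is left out when some agent has class K4, KD4 or S4 (Theorem 6). In particular, we axiomatize the full language of [4] over S5 and over KD45. The side conditions are syntactic and can be checked in polynomial time.
- The proviso is exactly what a reduction to modal logic requires (Proposition 2). We prove this, and the completeness theorem, for quantifiers that impose **forth** on one group of agents and **back** on another.
- Over K, satisfiability for SML is PSPACE-complete, like that of modal logic itself (Theorem 8). By contrast, one-agent RML is $\mathrm{AEXP}_{pol}$-complete [3].
- Over S5 with at least two agents, satisfiability for SML is Tower-complete (Theorem 11). So for knowledge no reduction procedure can run in elementary time.

Refinement on its own has been axiomatized over K45, KD45 and S5 by Hales, French and Davies [10] and Hales [9]. The latter also shows that refinement adds expressive power over K4. Quantifiers that mix **forth** and **back** are due to Xing, Zhu and Zhang [17], who axiomatize them over K using a consistency condition. Westers [16] axiomatizes a simulation modality with the help of a validity modality. Our axioms have the shape of the cover axioms in [2, 4, 17], but we apply them to Fine's normal forms [7]. Fang, Liu and van Ditmarsch [5] use these normal forms in a similar way for forgetting atoms.

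## 2 Syntax and Semantics

**Languages.** Let $P$ be a countably infinite set of atoms and $A$ a fixed finite non-empty set of agents. Formulas are given by
$$\varphi ::= \top \mid p \mid \neg\varphi \mid (\varphi\wedge\varphi) \mid \Box_a\varphi \mid \langle F,B\rangle\varphi \mid [\circ]\varphi,$$
where $p\in P$, $a\in A$ and $F,B\subseteq A$. We write $\langle\rightrightarrows\rangle$ for $\langle A,\emptyset\rangle$ and $\langle\leftleftarrows\rangle$ for $\langle\emptyset,A\rangle$. The other connectives, $\Diamond_a$ and $[\rightrightarrows]$ are the usual abbreviations.

A formula is *modal* if it has no quantifier and no $[\circ]$. The language of SML adds only $\langle\rightrightarrows\rangle$ to the modal language. The *depth* $d(\varphi)$ counts the nesting of the $\Box_a$ only. The *cover* $\nabla_a\Phi$ is $\bigwedge_{\varphi\in\Phi}\Diamond_a\varphi\wedge\Box_a\bigvee\Phi$.

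**Structures.** A model $M=(S,R,V)$ has a non-empty set $S$ of states, of any cardinality, relations $R_a\subseteq S\times S$, and a valuation $V:S\to\mathcal P(P)$. The *mutual factual ignorance model* $M^\circ$ has domain $\mathcal P(P)$, total relations, and $V(s)=s$.

Combining seriality, reflexivity, symmetry, transitivity and the Euclidean property gives fifteen classes of relations. We divide them into four kinds. The numbers $m_a$ are used in Section 4.2.

| kind of agent $a$ | classes | $m_a$ |
|---|---|---|
| I | K, KD, KT, KB, KDB, KTB | $\infty$ |
| II | K45, KD45, KB5, S5 | 1 |
| III | K5, KD5 | 2 |
| IV | K4, KD4, S4 | 1 |

A *cube class* $\mathcal C$ is obtained by assigning one of these classes to each agent and taking all models that respect the assignment. We call an agent serial, reflexive, and so on, if every relation in its class has that property. Thus an S5 agent has all five properties. Every cube class contains $M^\circ$.

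An *$(F,B)$-simulation* from $M$ to $M'$ is a relation $Z\subseteq S\times S'$ such that, whenever $sZs'$:

- **atoms:** $V(s)=V'(s')$;
- **forth:** if $a\in F$ and $R_ast$, then $R'_as't'$ and $tZt'$ for some $t'$;
- **back:** if $a\in B$ and $R'_as't'$, then $R_ast$ and $tZt'$ for some $t$.

Simulations are the case $(A,\emptyset)$, and refinements the case $(\emptyset,A)$. We write $M_s\rightrightarrows M'_{s'}$ if some simulation links $s$ to $s'$.

**Semantics.** Fix a cube class $\mathcal C$. All models below belong to $\mathcal C$, and validity means validity over $\mathcal C$. The modal clauses are standard. Further:

- $M_s\models\langle F,B\rangle\varphi$ iff there are $N\in\mathcal C$ and an $(F,B)$-simulation from $M$ to $N$ linking $s$ to some $t$ with $N_t\models\varphi$;
- $M_s\models[\circ]\varphi$ iff $M^\circ_{V(s)}\models\varphi$.

All formulas are invariant under bisimulation, since an $(F,B)$-simulation composed with a bisimulation is again an $(F,B)$-simulation. We call $\langle F,B\rangle$ *admissible* if $B$ contains no agent of kind IV. The simulation quantifier is always admissible.

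## 3 Simulation, Refinement, and Frame Conditions

**Knowledge.** For one agent, the central axioms of [4] are
$$\langle\leftleftarrows\rangle\nabla\Phi\leftrightarrow\bigwedge_{\varphi\in\Phi}\Diamond\langle\leftleftarrows\rangle\varphi
\qquad\text{and}\qquad
\langle\rightrightarrows\rangle\nabla\Phi\leftrightarrow\Box\bigvee_{\varphi\in\Phi}\langle\rightrightarrows\rangle\varphi,$$
where the second requires each member of $\Phi$ to be consistent.

Over S5, the first fails for $\Phi=\{p\}$ in a $\neg p$-state that sees a $p$-state. The second fails for $\Phi=\{\Box p,\neg p\}$ in a one-state model where $p$ holds. There the right-hand side is true, but $\nabla\Phi$ has no S5 model. The members of a cover must therefore fit with each other and with the current state. We make this precise using normal forms.

**Descriptions.** Fix a finite set $Q\subseteq P$. A *description of depth 0* is a conjunction $\pi$ containing exactly one of $p$ and $\neg p$ for each $p\in Q$. A *description of depth $n+1$* is a formula
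$$\delta=\pi\wedge\bigwedge_{a\in A}\nabla_a\delta_a,$$
where each $\delta_a$ is a set of descriptions of depth $n$. Conjuncts and disjuncts are written in a fixed order, and the depth is regarded as part of the description.

Every pointed model satisfies exactly one description $\delta$ of each depth $n$, and $\delta$ decides all modal formulas over $Q$ of depth at most $n$ [7]. For $n\ge1$, the set $\delta_a$ consists of the depth $n-1$ descriptions of the $a$-successors.

The *truncations* of $\delta$ are $\delta{\restriction}0=\pi$ and $\delta{\restriction}(j+1)=\pi\wedge\bigwedge_a\nabla_a\{\gamma{\restriction}j:\gamma\in\delta_a\}$ for $j<n$. They are all implied by $\delta$. We write $\delta^-$ for $\delta{\restriction}(n-1)$.

For descriptions of equal depth, let $\gamma\prec_a\gamma'$ if that depth is $0$, or if $\gamma'^-\in\gamma_a$ and $\gamma'_a\subseteq\gamma_a$. This relation is transitive. Moreover:
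$$\text{if } R_a \text{ is transitive, } R_avv',\ v\models\gamma \text{ and } v'\models\gamma', \text{ then } \gamma\prec_a\gamma'. \tag{1}$$

Every description of depth 0 is *coherent*. A description $\delta$ of depth $n\geq1$ is *coherent* if, for every agent $a$, the members of $\delta_a$ are coherent and the following hold.

- **(D)** If $a$ is serial, then $\delta_a\neq\emptyset$.
- **(T)** If $a$ is reflexive, then $\delta^-\in\delta_a$.
- **(B)** If $a$ is symmetric and $n\geq2$, then $\delta^{--}\in\gamma_a$ for all $\gamma\in\delta_a$.
- **(B5)** If $a$ is symmetric and Euclidean and $\delta_a\ne\emptyset$, then $\delta^-\in\delta_a$.
- **(4)** If $a$ is transitive and $n\geq2$, then for all $\gamma\in\delta_a$ and $\eta\in\gamma_a$ there is $\gamma'\in\delta_a$ with $\gamma\prec_a\gamma'$ and $\gamma'^-=\eta$.
- **(5)** If $a$ is Euclidean and $n\geq2$, then $(\delta^-)_a\subseteq\gamma_a=\gamma'_a$ for all $\gamma,\gamma'\in\delta_a$. If moreover $n\ge3$, then $\eta_a=(\gamma^-)_a$ for all $\gamma\in\delta_a$ and $\eta\in\gamma_a$.

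Coherence can be checked in time polynomial in the length and depth of $\delta$. Over K every description is coherent. Over S5 the conditions amount to
$$\delta^-\in\delta_a\quad\text{and, if } n\ge 2,\quad \gamma_a=(\delta^-)_a\ \text{ for all }\gamma\in\delta_a, \tag{2}$$
required at every level of $\delta$.

**Proposition 1.** Every satisfiable description is coherent.

*Proof.* We use induction on the depth. Let $N_t\models\delta$. The members of $\delta_a$ are satisfiable, and hence coherent. Conditions (D), (T) and (B) are immediate. For (B5), a state with a successor in a symmetric Euclidean relation sees itself.

For (4), take $v\in R_a(t)$ satisfying $\gamma$ and $v'\in R_a(v)$ satisfying $\eta$. Then $v'\in R_a(t)$, and by (1) its description $\gamma'$ is as required.

For (5), let $R_a$ be Euclidean, $v,v'\in R_a(t)$ and $w\in R_a(v)$. Then $R_a(t)\subseteq R_a(v)=R_a(v')=R_a(w)$, which gives both claims. ∎

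**Transitivity.** For agents of kind IV, the **back** condition can detect infinite paths. This is known for refinement over K4 [9], and it underlies the undefinability results in [6, 8]. We need the following general form. The excluded quantifier $\langle A,A\rangle$ is vacuous, by bisimulation invariance.

**Proposition 2.** If $\langle F,B\rangle$ is not admissible and $(F,B)\neq(A,A)$, then there is a modal $\varphi$ such that $\langle F,B\rangle\varphi$ is not equivalent over $\mathcal C$ to any modal formula.

*Proof.* Let $a\in B$ be of kind IV, and let $W=\{w_0,w_1,\dots\}$. The model $L$ has domain $W\cup\mathbb N$. Its relation $R_a$ is the reflexive linear order
$$w_0\to w_1\to\cdots\quad\cdots\to2\to1\to0,$$
and its other relations are the identity. The atom $p$ holds at $w_i$ and at $i$ for even $i$, and no other atom holds anywhere.

Suppose first that some $b\ne a$ lies outside $F\cap B$. For a set $X$ of states, let $L[X]$ give each $x\in X$ a new *partner* with valuation $\{r\}$. The partner forms a $b$-equivalence class with $x$, and has only a loop for the other agents. Let $N=L[W]$ and $\chi=\Diamond_br$. Let $M=L$ if $b\notin B$, and let $M=L[W\cup\mathbb N]$ otherwise.

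If there is no such $b$, then $a\notin F$. In that case let $M=L$, let $N$ be its restriction to $W$, and let $\chi=\top$.

In each case $M,N\in\mathcal C$, and the identity on their common states is an $(F,B)$-simulation from $M$ to $N$. Put
$$\varphi=\Diamond_a\chi\wedge\Box_a\big(\chi\to\Diamond_a(\chi\wedge p)\wedge\Diamond_a(\chi\wedge\neg p)\big).$$
Then $N_{w_0}\models\varphi$, so $M_{w_0}\models\langle F,B\rangle\varphi$. By transitivity, any state satisfying $\varphi$ starts an $a$-path on which $p$ changes value infinitely often, and **back** transfers such a path to $M$. No such path starts in $2n$, so $M_{2n}\not\models\langle F,B\rangle\varphi$.

However, $w_0$ and $2n$ are $n$-bisimilar in $M$. To see this, let $Z_k$ relate identical states, states of equal parity in $W\cup\{j:j\geq2k\}$, and the partners of such states. From a non-identical pair of $L$-states in $Z_{k+1}$, an $a$-step to a number below $2k+2$ is answered by a step to the same number. Any other $a$-step is answered by $2k$ or $2k+1$, according to parity. All other steps are copied. So no modal formula separates $w_0$ from all the states $2n$. ∎

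## 4 Axiomatizations

### 4.1 Proof Systems

**Modal logic.** The system $\mathbf{ML}_{\mathcal C}$ has the propositional tautologies, axiom K and necessitation for each $\Box_a$, modus ponens, and the rule

- **RE:** from $\chi\leftrightarrow\psi$ infer $\varphi[\chi/p]\leftrightarrow\varphi[\psi/p]$.

For each agent it also has those of the axioms D, T, B, 4 and 5 that express the properties of that agent. It is sound and complete for modal formulas over $\mathcal C$, by the canonical model construction [1].

**Quantifiers.** Fix an admissible quantifier $\langle F,B\rangle$, a description $\delta$ of positive depth, and $\gamma\in\delta_a$. If $a$ is not of kind IV, put
$$W^{a,\delta}_\gamma=\langle F,B\rangle\gamma .$$
If $a$ is of kind IV, put
$$W^{a,\delta}_\gamma=\langle F,B\rangle\gamma\ \wedge\ \Box_a\Big(\bigvee_{\gamma\prec_a\gamma'\prec_a\gamma}\langle F,B\rangle\gamma'\ \vee\bigvee_{\gamma\prec_a\gamma'\not\prec_a\gamma}W^{a,\delta}_{\gamma'}\Big),$$
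where $\gamma'$ ranges over $\delta_a$. The recursion is well founded, because it follows the strict part of a transitive relation on a finite set.

Now let $\rho(\pi)=\pi$ at depth 0. For $\delta=\pi\wedge\bigwedge_a\nabla_a\delta_a$, let
$$\rho(\delta)=\pi\wedge\bigwedge_{a\in F}\Box_a\bigvee_{\gamma\in\delta_a}W^{a,\delta}_\gamma\ \wedge\bigwedge_{a\in B}\bigwedge_{\gamma\in\delta_a}\Diamond_a\langle F,B\rangle\gamma .$$

The axioms for $\langle F,B\rangle$ are:

- **Q1** $\ \langle F,B\rangle\varphi_0\leftrightarrow\varphi_0$, for propositional $\varphi_0$;
- **Q2** $\ \langle F,B\rangle(\varphi\vee\psi)\leftrightarrow(\langle F,B\rangle\varphi\vee\langle F,B\rangle\psi)$;
- **Q3** $\ \langle F,B\rangle\delta\leftrightarrow\rho(\delta)$, for coherent $\delta$ of positive depth, over any finite $Q$.

For example, over S5 the instances of **Q3** for simulation and refinement are
$$\langle\rightrightarrows\rangle\delta\leftrightarrow\pi\wedge\bigwedge_{a\in A}\Box_a\bigvee_{\gamma\in\delta_a}\langle\rightrightarrows\rangle\gamma,
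\qquad
\langle\leftleftarrows\rangle\delta\leftrightarrow\pi\wedge\bigwedge_{a\in A}\bigwedge_{\gamma\in\delta_a}\Diamond_a\langle\leftleftarrows\rangle\gamma,$$
for all $\delta$ that satisfy (2) at every level.

**Origin modality.** The first four axioms below are from [4]. The fifth replaces the remaining origin axioms and rules of that paper.

- **O1** $\ [\circ]\varphi_0\leftrightarrow\varphi_0$, for propositional $\varphi_0$;
- **ODual** $\ [\circ]\neg\varphi\leftrightarrow\neg[\circ]\varphi$;
- **ODisj** $\ [\circ](\varphi\vee\psi)\leftrightarrow([\circ]\varphi\vee[\circ]\psi)$;
- **OFull** $\ [\circ]\Diamond_a\pi$, for a conjunction of literals $\pi$ with no complementary pair;
- **OIt** $\ [\circ]\Diamond_a\varphi\leftrightarrow[\circ]\Diamond_a[\circ]\varphi$.

An *admissible language* extends the modal language with any set of admissible quantifiers, and possibly with $[\circ]$. For such a language $\mathcal L$, the system $\mathbf{Q}_{\mathcal C}(\mathcal L)$ consists of $\mathbf{ML}_{\mathcal C}$ and the axioms for the operators of $\mathcal L$, all applied to $\mathcal L$.

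### 4.2 Soundness

The work lies in **Q3**, whose two directions we treat separately. Throughout, $\langle F,B\rangle$ is admissible.

**Proposition 3.** For every description $\delta$, the formula $\langle F,B\rangle\delta\to\rho(\delta)$ is valid.

*Proof.* Let $Z$ be an $(F,B)$-simulation from $M$ to $N$, with $sZt$ and $N_t\models\delta$. The conjunct $\pi$ holds in $s$ by **atoms**, and the diamond conjuncts hold by **back**.

Let $a\in F$. By **forth**, each $u\in R_a(s)$ is linked to an $a$-successor $v$ of $t$, and $v$ satisfies some $\gamma\in\delta_a$. We claim that any such $u$, $v$ and $\gamma$ satisfy $M_u\models W^{a,\delta}_\gamma$. Clearly $M_u\models\langle F,B\rangle\gamma$, which settles kinds I–III.

For kind IV we use induction along the recursion that defines $W^{a,\delta}_\gamma$. Given $u'\in R_a(u)$, **forth** gives an $a$-successor $v'$ of $v$ with $u'Zv'$. By transitivity, $u'$ and $v'$ are $a$-successors of $s$ and $t$. So $v'$ satisfies some $\gamma'\in\delta_a$, and $\gamma\prec_a\gamma'$ by (1). Then $M_{u'}\models\langle F,B\rangle\gamma'$. If $\gamma'\not\prec_a\gamma$, the induction hypothesis also gives $M_{u'}\models W^{a,\delta}_{\gamma'}$. ∎

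For $a$ of kind IV we also need the following fact:
$$\text{if } M_u\models W^{a,\delta}_\gamma \text{ and } R_auu', \text{ then } M_{u'}\models W^{a,\delta}_{\gamma'} \text{ for some } \gamma'\in\delta_a \text{ with } \gamma\prec_a\gamma'. \tag{3}$$
By the definition of $W^{a,\delta}_\gamma$, the only case to consider is that $u'$ satisfies $\langle F,B\rangle\gamma'$ with $\gamma\prec_a\gamma'\prec_a\gamma$. Then $W^{a,\delta}_\gamma$ and $W^{a,\delta}_{\gamma'}$ have the same box conjunct, and $u'$ inherits that conjunct from $u$ by transitivity.

**Proposition 4.** If $\delta$ is coherent, then $\delta$ is satisfiable and $\rho(\delta)\to\langle F,B\rangle\delta$ is valid.

*Proof.* Let $M=(S,R,V)\in\mathcal C$, and let $*$ be a new symbol. For the second claim, let $M_s\models\rho(\delta)$. For the first claim, let $s=*$. We construct a model $N$ of $\delta$ in both cases.

*The tree.* We build a tree whose edges are marked with agents. Each node carries a pair $(u,\lambda)$. Its *source* $u$ is in $S\cup\{*\}$, and its *label* $\lambda$ is a coherent description or $*$. The root carries $(s,\delta)$.

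A node is *active* if its label is a description of positive depth. It is *$a$-open* if the path leading to it ends in fewer than $m_a$ consecutive $a$-edges. Only $a$-open nodes get $a$-children. For an $a$-open node carrying $(u,\lambda)$, they are as follows, where $R_a(*)=\emptyset$.

- If the node is active, it gets a child $(u',\gamma)$ for all $u'\in R_a(u)$ and $\gamma\in\lambda_a$ with $M_{u'}\models W^{a,\lambda}_\gamma$. If $u=*$ or $a\notin B$, it also gets a child $(*,\gamma)$ for each $\gamma\in\lambda_a$.
- If the node is not active, it gets a child $(u',*)$ for each $u'\in R_a(u)$. If $u=*$, it gets the single child $(*,*)$.

Since $W^{a,\lambda}_\gamma$ implies $\langle F,B\rangle\gamma$, Proposition 3 shows that $M_u\models\rho(\lambda)$ at every node with $u\neq*$ and $\lambda\ne*$. Hence each $a$-open node $x$ carrying $(u,\lambda)$ has three properties.

- **(C1)** If $x$ is active, the labels of its $a$-children are exactly the members of $\lambda_a$. For $a\in B$ and $u\ne*$, this uses the diamond conjuncts of $\rho(\lambda)$ and admissibility.
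- **(C2)** If $a\in F$, every $u'\in R_a(u)$ is the source of an $a$-child of $x$. For active $x$, this uses the box conjunct of $\rho(\lambda)$.
- **(C3)** If $a$ is serial, $x$ has an $a$-child. This follows from (D) and (C1) if $x$ is active, and from the seriality of $R_a$ or the child $(*,*)$ otherwise.

*The model.* The states of $N$ are the nodes. A node with source $u\ne*$ has valuation $V(u)$. Any other node makes true the atoms that are positive in the propositional part of its label, and none if the label is $*$.

For every agent $a$, each node sees its $a$-children, and it sees itself if $a$ is reflexive. If $a$ is of kind I and symmetric, every $a$-child also sees its parent.

If $a$ is of another kind, the nodes are partitioned into *$a$-blocks*. A block consists of a *head*, which is not an $a$-child, its $a$-children, and, for kind III, their $a$-children. We add the following $a$-edges within each block.

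- Kinds II and III: every non-head node sees every non-head node. If $a$ is symmetric and the head has an $a$-child, the relation is total on the block.
- Kind IV: a non-head node $y$ sees a non-head node $y'$ if $y$ is not active, or if their labels satisfy $\lambda(y)\prec_a\lambda(y')$.

*The labels are true.* Let $x$ be active, with label $\lambda$ of depth $m$. We claim that all its $a$-successors have labels of depth at least $m-1$, and that
$$\{\lambda(y){\restriction}(m-1): x \text{ sees } y \text{ via } a\}=\lambda_a. \tag{4}$$
The claim about depths is clear from the construction.

For kind I, the children of $x$ provide exactly $\lambda_a$ by (C1). A loop contributes a member of $\lambda_a$ by (T), and an edge to the parent does so by (B). For the head of a block we argue in the same way, using (T) or (B5) for a loop.

It remains to consider an active non-head node of a block. Let the head have label $\theta$, of depth $n\ge2$.

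- Kind II. For $\gamma\in\theta_a$, conditions (4) and (5) give $\gamma_a=(\theta^-)_a=\{\gamma'^-:\gamma'\in\theta_a\}$. This is what the children of the head provide. An edge to the head is covered by (B).
- Kind III. By (5), all $\gamma\in\theta_a$ have the same set $\gamma_a$, and it contains $(\theta^-)_a$. So the labels of the non-head nodes, truncated to depth $n-2$, form exactly $\gamma_a$. This proves the claim for the children of the head. For an active grandchild with label $\eta\in\gamma_a$, truncating once more yields $(\gamma^-)_a$, which equals $\eta_a$ by (5).
- Kind IV. For $\gamma\in\theta_a$, condition (4) and the definition of $\prec_a$ give $\{\gamma'^-:\gamma'\in\theta_a,\ \gamma\prec_a\gamma'\}=\gamma_a$. Now apply (C1) to the head.

This proves equation (4). By induction on $j$, every node whose label $\lambda$ has depth at least $j$ satisfies $\lambda{\restriction}j$. For $j=0$ this follows from the valuation, and the induction step is equation (4) truncated to depth $j-1$. In particular, the root satisfies $\delta$.

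*The model is in $\mathcal C$.* The required symmetry, transitivity and Euclidean properties can be read off from the definition, using the transitivity of $\prec_a$ for kind IV. Reflexivity holds by definition.

Let $a$ be serial. The $a$-open nodes have successors by (C3). Any other node has a loop, unless it is active and $a$ is of kind IV. In that case it has a successor by (D) and equation (4). This proves the first claim of the proposition.

*The simulation.* Suppose $s\ne*$. Let $Z$ link each $u\in S$ to all nodes with source $u$. Then **atoms** holds.

For **back**, let $a\in B$ and let $x$ have a source in $S$. All ancestors of $x$ have sources in $S$. Since $a\in B$, the $a$-children of a node with source in $S$ also have sources in $S$. So the source map is defined on the whole $a$-component of $x$, and it sends tree edges into $R_a$. As $a$ is not of kind IV, every other $a$-edge of $N$ is forced from tree edges by frame properties of $a$. The relation $R_a$ has those properties too. Hence all $a$-edges of the component are sent into $R_a$, which gives **back**.

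For **forth**, let $a\in F$, let $x$ have source $u$, and let $R_auu'$. If $x$ is $a$-open, apply (C2). Otherwise $x$ is an $a$-child of a node $y$, with source $v$, say.

We have $R_avu'$. For kinds II and IV this is transitivity. For kind III, $v$ is itself an $a$-successor, so the Euclidean property gives in turn $R_avv$, $R_auv$ and $R_avu'$. By (C2), $y$ has an $a$-child with source $u'$.

The node $x$ sees that child, except possibly when $a$ is of kind IV and $x$ is active. In that case $x$ carries $(u,\gamma)$ with $M_u\models W^{a,\lambda(y)}_\gamma$. By (3), $y$ has an $a$-child $(u',\gamma')$ with $\gamma\prec_a\gamma'$, and $x$ sees this child.

So $Z$ is an $(F,B)$-simulation linking $s$ to the root, and $M_s\models\langle F,B\rangle\delta$. ∎

**Proposition 5.** For every admissible language $\mathcal L$, the system $\mathbf Q_{\mathcal C}(\mathcal L)$ is sound over $\mathcal C$.

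*Proof.* Axiom **Q3** is valid by Propositions 3 and 4. Axiom **Q1** follows from **atoms** and the identity relation, and **Q2** holds because the quantifier is existential.

The axioms **O1**, **ODual**, **ODisj** and **OFull** follow directly from the definition of $M^\circ$. Axiom **OIt** holds because $\varphi$ and $[\circ]\varphi$ agree in every state of $M^\circ$. Finally, **RE** preserves validity because every operator evaluates its argument only in models of $\mathcal C$. ∎

### 4.3 Completeness

**Theorem 6.** Let $\mathcal C$ be a cube class and $\mathcal L$ an admissible language. Then $\mathbf Q_{\mathcal C}(\mathcal L)$ is sound and complete for $\mathcal L$ over $\mathcal C$. Every $\varphi\in\mathcal L$ is provably equivalent to a computable modal formula. If no agent is of kind IV, that formula has depth at most $d(\varphi)$.

*Proof.* By **RE**, it suffices to eliminate one operator applied to a modal formula $\psi$.

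*Quantifiers.* For coherent $\delta$, we show by induction on its depth that $\langle F,B\rangle\delta$ is provably equivalent to a modal formula. At depth 0 we use **Q1**. At positive depth we use **Q3**, since the quantifiers in $\rho(\delta)$ apply only to coherent descriptions of smaller depth. If no agent is of kind IV, the resulting formula is no deeper than $\delta$.

By Proposition 1, $\psi$ is equivalent over $\mathcal C$ to a disjunction of coherent descriptions of depth $d(\psi)$. This equivalence is provable in $\mathbf{ML}_{\mathcal C}$. Now apply **RE** and **Q2**, or **Q1** if the disjunction is empty.

*Origin.* We show by induction on $\psi$ that $[\circ]\psi$ is provably equivalent to a propositional formula. Atoms and Boolean connectives are handled by **O1**, **ODual**, **ODisj** and **RE**.

By **OIt** and the induction hypothesis, $[\circ]\Diamond_a\chi$ is provably equivalent to $[\circ]\Diamond_a\chi_0$ for a propositional $\chi_0$. If $\chi_0$ is contradictory, this reduces to $\bot$ by **RE** and **O1**. Otherwise some consistent conjunction of literals $\pi$ implies $\chi_0$. Then $\Diamond_a\chi_0\leftrightarrow(\Diamond_a\pi\vee\Diamond_a\chi_0)$ is provable, so $[\circ]\Diamond_a\chi_0$ is provable by **RE**, **ODisj** and **OFull**.

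*Completeness.* If $\varphi$ is valid, then so is its modal equivalent, by Proposition 5. That formula is provable in $\mathbf{ML}_{\mathcal C}$, and hence $\varphi$ is provable. ∎

Thus simulation and the origin modality are axiomatized over every cube class. The full language of [4] is axiomatized over every cube class without agents of kind IV. By Proposition 2, a quantifier other than $\langle A,A\rangle$ is reducible to modal logic if and only if it is admissible.

## 5 Complexity

### 5.1 Arbitrary Relations

In this subsection $\mathcal C$ is K. We use SML formulas in negation normal form, built from literals, $\top$ and $\bot$ with $\wedge,\vee,\Box_a,\Diamond_a,\langle\rightrightarrows\rangle$ and $[\rightrightarrows]$. The size $|\varphi|$ is the number of nodes in the syntax tree, where a literal counts as one node. The normal form $\overline\varphi$ of $\neg\varphi$ has the same size as $\varphi$.

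A *term* is a formula
$$t=\bigwedge_{a\in A}\Box_at_a\wedge t^\Diamond,$$
where $t^\Diamond$ is built with $\wedge$ and $\vee$ from $\top$, $\bot$ and formulas $\Diamond_a\chi$. The truth of a term depends only on the successors of a state.

**Proposition 7.** Let $t$ be a term.

1. The term $t$ is satisfiable iff $t^\Diamond$ evaluates to true when each $\Diamond_a\chi$ is read as "$t_a\wedge\chi$ is satisfiable".
2. If $t$ is satisfiable, then $\langle\rightrightarrows\rangle t$ is equivalent to $\bigwedge_a\Box_a\langle\rightrightarrows\rangle t_a$.

*Proof.* (1) In a model of $t$, each true $\Diamond_a\chi$ has a witness satisfying $t_a\wedge\chi$, and $t^\Diamond$ is monotone in its diamonds. Conversely, give a new root an $a$-edge to a model of each satisfiable $t_a\wedge\chi$. This root satisfies $t$.

(2) The left-to-right direction follows from **forth**. Conversely, let $M_s\models\bigwedge_a\Box_a\langle\rightrightarrows\rangle t_a$ and $N_u\models t$. For each agent $a$ and each $s'\in R_a(s)$, choose a pointed model of $t_a$ that simulates $M_{s'}$.

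Take the disjoint union of $N$ and these models, and add a root with valuation $V(s)$. Give it $a$-edges to the $a$-successors of $u$ and to the points chosen for $a$. The root simulates $s$. It satisfies every $\Box_at_a$, and it satisfies $t^\Diamond$ by monotonicity. ∎

A simulation quantifier thus keeps the boxes of a term and replaces its diamonds by a single truth value. This prevents the growth of formulas.

**Theorem 8.** Over K, satisfiability for SML is PSPACE-complete. Moreover, every SML formula of size $n$ is equivalent over K to a modal formula of size $2^{O(n^2)}$.

*Proof.* Hardness is inherited from modal logic [11].

Let $Q$ be the set of atoms in the input, and let $v\subseteq Q$. By recursion on $|\varphi|$ we define a family $T_v(\varphi)$ of terms. We put $T_v(\psi\vee\psi')=T_v(\psi)\cup T_v(\psi')$. The other cases are as follows.

| $\varphi$ | terms | $t_a$ | $t^\Diamond$ |
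|---|---|---|---|
| literal or constant | one | $\top$ | its truth value under $v$ |
| $\Box_b\psi$ | one | $\psi$ if $a=b$, else $\top$ | $\top$ |
| $\Diamond_b\psi$ | one | $\top$ | $\Diamond_b\psi$ |
| $\psi\wedge\psi'$ | one for each $u\in T_v(\psi)$ and $u'\in T_v(\psi')$ | $u_a\wedge u'_a$ | $u^\Diamond\wedge u'^\Diamond$ |
| $\langle\rightrightarrows\rangle\psi$ | one for each $u\in T_v(\psi)$ | $\langle\rightrightarrows\rangle u_a$ | $\top$ if $u$ is satisfiable, else $\bot$ |
| $[\rightrightarrows]\psi$ | one | $\top$ | $\bigwedge_u\bigvee_b\Diamond_b[\rightrightarrows]\overline{u_b}$ |

In the last row, $u$ ranges over the satisfiable terms of $T_v(\overline\psi)$.

In states with $V(s)\cap Q=v$, the formula $\varphi$ is equivalent to $\bigvee T_v(\varphi)$. This follows by induction. For the last two rows we use Proposition 7(2) and the fact that simulations preserve $v$. Since a term does not constrain the valuation of a new root, $\varphi$ is satisfiable iff some term in some $T_v(\varphi)$ is satisfiable.

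A second induction on the table shows that, for $t\in T_v(\varphi)$ and each $\Diamond_a\chi$ in $t^\Diamond$,
$$|t_a|\le|\varphi|,\qquad |t_a|+|\chi|\le|\varphi|+1,\qquad d(t_a),\,d(\chi)\le\max(d(\varphi)-1,0). \tag{5}$$
Each term is named by at most $|\varphi|$ bits, which record choices of disjuncts. Its components $t_a$ can be computed from the name in polynomial time, without any satisfiability test.

We use two procedures. If $d(\varphi)=0$, then $\mathrm{Sat}(\varphi)$ erases the quantifiers and tries all valuations. Otherwise it runs through all $v$ and all names of terms $t\in T_v(\varphi)$, and calls $\mathrm{Term}(\varphi,v,t)$.

The procedure $\mathrm{Term}$ computes the $t_a$ and applies Proposition 7(1). It evaluates $t^\Diamond$ by following the table, without writing $t^\Diamond$ down:

- for a diamond $\Diamond_a\chi$, it calls $\mathrm{Sat}(t_a\wedge\chi)$;
- for $\langle\rightrightarrows\rangle\psi$, it calls $\mathrm{Term}(\psi,v,u)$ on the selected $u$;
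- for $[\rightrightarrows]\psi$, it runs through the names of $u\in T_v(\overline\psi)$, calls $\mathrm{Term}(\overline\psi,v,u)$, and evaluates the corresponding diamonds.

A call from $\mathrm{Term}$ to $\mathrm{Term}$ lowers the size and does not raise the depth. By (5), a call to $\mathrm{Sat}$ raises the size by at most 2, and it either lowers the depth or reaches the base case. On an input of size $n$, all formulas therefore have size at most $3n$, and the recursion has depth $O(n^2)$. Each call needs polynomial space.

For the second claim, let $\pi_v$ be the description of depth 0 given by $v$. Replace $\varphi$ by $\bigvee_v(\pi_v\wedge\bigvee T_v(\varphi))$, and translate the formulas $t_a$ and $\chi$ recursively. There are $2^{O(n)}$ occurrences of such formulas. By (5), each has size at most $n$ and smaller depth. After at most $n$ rounds only formulas of depth 0 remain, and there we erase the quantifiers. ∎

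### 5.2 Knowledge

In this subsection $\mathcal C$ is S5 and $|A|\ge2$. A state added to an equivalence class is visible from the entire class, so a simulation can mark a class and refer back to it. We use such marks to compare nested tables, in the manner of Stockmeyer's nested counters [15].

Let $D_0=\{\emptyset\}$ and $D_{k+1}=\mathcal P(D_k)$, so that $|D_k|=\mathrm{tower}(k)$. The class Tower consists of the problems decidable in time $\mathrm{tower}(e(n))$ for some elementary $e$. Hardness refers to elementary reductions [13].

**Guarded simulations.** Let $\blacksquare$ be the composition of the boxes of all agents, in a fixed order. For a finite set $X$ of atoms, put
$$E_X\psi=\langle\rightrightarrows\rangle\Big(\psi\wedge\blacksquare^{d(\psi)}\bigwedge_{x\in X}\neg x\Big).$$
Call a model *$X$-free* if the atoms of $X$ are false in all its states. For $X$-free $M$ we have
$$M_s\models E_X\psi\quad\text{iff}\quad M_s\rightrightarrows N_t \text{ and } N_t\models\psi \text{ for some } X\text{-free } N. \tag{6}$$
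Indeed, take a witness for $E_X\psi$ and delete the states that satisfy an atom of $X$. The simulation does not use them. They lie at distance greater than $d(\psi)$ from $t$, so by Theorem 6 the truth of $\psi$ is unaffected. The converse is immediate.

**Tables.** Choose two agents, and let $a_k$ be the first for even $k$ and the second for odd $k$. We use distinct atoms $p$, $\ell_k$ and $r_k$ for $k\geq1$, and atoms $q_x$ for variables $x$. The $r_k$ are the *markers*, and $X_k=\{r_1,\dots,r_k\}$. At level $k$, the letter $q$ stands for $\ell_k$ or for some $q_x$. An omitted superscript $q$ means $\ell_k$, and at level 0 the superscript plays no role.

We define partial functions $\mathrm{val}^q_k$ from states to $D_k$. Let $\mathrm{val}_0(s)=\emptyset$ for every $s$. For $k\ge1$, the *entries* of $s$ are the $q$-states in its $a_k$-class. We put $\mathrm{val}^q_k(s)=f$ if:

- every entry $z$ has a value $\mathrm{val}_{k-1}(z)$;
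- every element of $D_{k-1}$ is the value of an entry;
- an entry satisfies $p$ iff its value belongs to $f$.

**Proposition 9.** If $M_s\rightrightarrows N_t$ and $\mathrm{val}^q_k$ is defined at both $s$ and $t$, then the two values are equal.

*Proof.* We use induction on $k$. For $v\in D_{k-1}$, take an entry of $s$ with value $v$. It is simulated by an entry of $t$, which agrees with it on $p$ and has value $v$ by the induction hypothesis. So the two tables agree on $v$. ∎

Every $f\in D_k$ is the value of the root of a model $T^q_{k,f}$. For $k=0$, take one state with empty valuation. For $k\geq1$, take disjoint copies of the models $T_{k-1,v}$ for $v\in D_{k-1}$. Make $q$ true at their roots, and also $p$ when $v\in f$. Put these roots in one $a_k$-class together with a new root, which has empty valuation and singleton classes for the other agents.

To *attach* a rooted model at $s$ via agent $g$, we form the disjoint union and merge the $g$-classes of $s$ and the root. The inclusion of the old model is a simulation. If no state joining the class of $s$ satisfies $q$ or any $\ell_j$, then $\mathrm{val}^q_k$ is unchanged on the old states.

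**Comparing tables.** A *selector of level $k$* is a pair $\alpha=(g_1\dots g_m;\theta)$. Here the $g_i$ are agents. The formula $\theta$ is a conjunction of literals over non-markers, at least one of them positive, and possibly formulas $\Diamond_gr_j$ with $j>k$.

Let $\alpha(s)$ be the set of $\theta$-states reachable from $s$ along $g_1\dots g_m$, and let $[\alpha]\psi=\Box_{g_1}\cdots\Box_{g_m}(\theta\to\psi)$. If $s$ is simulated by $s'$, then each member of $\alpha(s)$ is simulated by a member of $\alpha(s')$.

Put $\mathsf{Wf}_0=\top$ and $\mathsf{Neq}_0[\alpha]=[\alpha]\bot$. For $k\geq1$, write $g=a_k$ and put
$$\begin{aligned}
\mathsf{Wf}^q_k={}&\Box_g(q\to\mathsf{Wf}_{k-1})\ \wedge\ \Box_g\big(q\wedge p\to\mathsf{Neq}_{k-1}[g;q\wedge\neg p]\big)\\
&\wedge\ \neg E_{X_{k-1}}\Diamond_g\mathsf{Neq}_{k-1}[g;q],\\[4pt]
\mathsf{Neq}^q_k[\alpha]={}&\mathsf{Wf}^q_k\ \wedge\ [\alpha]\mathsf{Wf}_k\\
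&\wedge\ E_{X_{k-1}}\Big(\Diamond_gr_k\wedge[\alpha]\Big(\mathsf{Wf}_k\wedge\bigvee_{c\in\{p,\neg p\}}\Diamond_g\big(\ell_k\wedge c\wedge\mathsf{Neq}_{k-1}[\beta_c]\big)\Big)\Big).
\end{aligned}$$
Here $\beta_c=(g\,g_m\dots g_1\,g;\ q\wedge c\wedge\Diamond_gr_k)$, which is a selector of level $k-1$.

**Proposition 10.** Let $\alpha$ be a selector of level $k$, and let $X_{-1}=X_0=\emptyset$.

1. In an $X_{k-1}$-free model, $s\models\mathsf{Wf}^q_k$ iff $\mathrm{val}^q_k(s)$ is defined.
2. In an $X_k$-free model, $s\models\mathsf{Neq}^q_k[\alpha]$ iff $\mathrm{val}^q_k(s)$ is defined and, for every $t\in\alpha(s)$, the value $\mathrm{val}_k(t)$ is defined and differs from it.

*Proof.* We use induction on $k$. The case $k=0$ is clear, so let $k\ge1$.

(1) The first two conjuncts say that all entries have values, and that entries with the same value agree on $p$. Assume this. We show that the third conjunct holds iff every element of $D_{k-1}$ is the value of an entry.

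If $v\in D_{k-1}$ is missing, attach $T_{k-1,v}$ at $s$ via $g$. Its root has value $v$ and is not an entry, and the old values are unchanged. So this root satisfies $\mathsf{Neq}_{k-1}[g;q]$, and the third conjunct fails by (6).

Conversely, suppose that the third conjunct fails. Then $s$ is simulated by a state $s'$ of an $X_{k-1}$-free model, and some $z$ in the $g$-class of $s'$ satisfies $\mathsf{Neq}_{k-1}[g;q]$. So $z$ has a value $v$, and all entries of $s'$ have values different from $v$. Every entry of $s$ is simulated by an entry of $s'$. By Proposition 9, no entry of $s$ has value $v$.

(2) By (1), the first two conjuncts say that all the values concerned are defined. Assume this, and let $f=\mathrm{val}^q_k(s)$.

Suppose that the third conjunct holds, with witness $s'$ in an $X_{k-1}$-free model. Suppose also that some $t\in\alpha(s)$ has value $f$. Then $t$ is simulated by some $t'\in\alpha(s')$. As $t'\models\mathsf{Wf}_k$, part (1) and Proposition 9 give $\mathrm{val}_k(t')=f$. Moreover, $t'$ has an entry $z$ satisfying $c\wedge\mathsf{Neq}_{k-1}[\beta_c]$ for some $c$. Let $v$ be the value of $z$.

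The state $s$ has an entry $w$ with value $v$. Since both tables have value $f$, this entry satisfies $c$. It is simulated by a state $w'$ in the $g$-class of $s'$, and $w'\models q\wedge c\wedge\Diamond_gr_k$. By symmetry of the relations, $w'\in\beta_c(z)$. So $w'$ has a value different from $v$, contrary to Proposition 9.

Conversely, suppose that no $t\in\alpha(s)$ has value $f$. Attach a single state with valuation $\{r_k\}$ at $s$ via $g$. The new model is $X_{k-1}$-free, and the old values are unchanged. The set $\alpha(s)$ is also unchanged. Indeed, the new state fails $\theta$, the truth of $\theta$ at old states is unaffected, and a path through the new state can pass through $s$ instead.

Given $t\in\alpha(s)$, choose $v$ on which $\mathrm{val}_k(t)$ and $f$ disagree. Let $z$ be an entry of $t$ with value $v$, and let $c\in\{p,\neg p\}$ be true at $z$. The original model was $X_k$-free, so $\Diamond_gr_k$ now holds only in the $g$-class of $s$. Hence $\beta_c(z)$ consists of entries of $s$ that satisfy $c$. They all have values, and none has value $v$. So $z\models\mathsf{Neq}_{k-1}[\beta_c]$, and the third conjunct holds by (6). ∎

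**Theorem 11.** Over S5 with at least two agents, satisfiability for SML is Tower-complete. The same holds for every admissible language containing $\langle\rightrightarrows\rangle$.

*Proof.* *Upper bound.* For an input of size $n$, the number and size of the descriptions of depth at most $n$ over its atoms are bounded by $\mathrm{tower}(O(n))$. Follow the proof of Theorem 6, and rewrite each intermediate result as a disjunction of coherent descriptions. The depth never grows, so each of the at most $n$ elimination steps takes time elementary in this bound. By Proposition 4, the input is satisfiable iff the final disjunction is non-empty.

*A hard problem.* Consider sentences built with $\neg$, $\wedge$ and $\exists$ from atomic formulas $y\in x$. Each variable $x$ has a type $k(x)\geq1$, written in unary, and ranges over $D_{k(x)}$. In $y\in x$ we require $k(x)=k(y)+1$. This is essentially the theory used by Statman [14], and we recall why its truth problem is Tower-hard.

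It is Tower-hard to decide whether a star-free expression matches a word of length at most $\mathrm{tower}(n)$, for $n$ in unary [12, Lemma 3.7]. We may assume $n\ge1$. Such a word is given by a subset of $D_n$, a partition of that subset into letters, and a linear order on it.

Every such order is defined from some $C\in D_{n+2}$, namely its set of initial segments, by
$$x\le y\quad\text{iff}\quad\forall Y\,(Y\in C\wedge y\in Y\to x\in Y).$$
Equality is defined by $\forall Y(x\in Y\leftrightarrow y\in Y)$. We quantify over these data, state that they form a word, and add the usual first-order translation of the expression. This gives an elementary reduction to the truth problem.

*Translation.* Let $\sigma$ be a sentence whose quantifiers bind distinct variables, and let $K$ be its largest type. For a subformula occurrence $\psi$, let $\Gamma(\psi)$ be the set of variables bound above it. Let $X(\psi)$ consist of $X_K$ and the atoms $q_z$ for the variables $z$ of $\sigma$ outside $\Gamma(\psi)$.

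The translation $\psi^*$ commutes with $\neg$ and $\wedge$. Further,
$$(y\in x)^*=\mathsf{Neq}^{q_y}_{k(y)}[a_{k(x)};\,q_x\wedge\neg p],
\qquad
(\exists x\,\psi)^*=E_{X(\psi)}\Big(\psi^*\wedge\bigwedge_{y\in\Gamma(\psi)}\mathsf{Wf}^{q_y}_{k(y)}\Big).$$

Suppose that $M$ is $X(\psi)$-free and that $\mathrm{val}^{q_y}_{k(y)}(s)$ is defined for all $y\in\Gamma(\psi)$. We claim that $M_s\models\psi^*$ iff $\psi$ is true under this assignment of values. The proof is by induction on $\psi$, and the Boolean cases are clear.

The value of $y$ belongs to the value of $x$ iff no $\neg p$-entry of the table for $x$ has the value of $y$. So the atomic case follows from Proposition 10(2).

Now consider $\exists x\,\psi$. By (6) and Proposition 10(1), a witness for $(\exists x\,\psi)^*$ gives values to all variables of $\Gamma(\psi)$, including $x$. By Proposition 9, the earlier variables keep their values. So the induction hypothesis makes $\exists x\,\psi$ true.

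Conversely, let $f$ be a witness for $x$. Attach $T^{q_x}_{k(x),f}$ at $s$ via $a_{k(x)}$. Since $q_x$ was false throughout $M$, this gives $x$ the value $f$. It preserves the other values, and the new model is $X(\psi)$-free. The induction hypothesis and (6) now give $M_s\models(\exists x\,\psi)^*$. This proves the claim.

It follows that $\sigma$ is true iff
$$\sigma^*\wedge\blacksquare^{d(\sigma^*)}\bigwedge_{r\in X(\sigma)}\neg r$$
is satisfiable. If $\sigma$ is true, the one-state model with empty valuation satisfies this formula. Conversely, any model of it can be made $X(\sigma)$-free by the deletion used for (6), and then the claim applies.

Each level in the definitions of $\mathsf{Wf}$ and $\mathsf{Neq}$, and each quantifier of $\sigma$, increases size and depth by at most a factor polynomial in $|\sigma|$. So the reduction takes elementary time. ∎

## 6 Conclusion and Discussion

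We have extended the completeness theorem for **ROSML** from K to every cube class in which a reduction to modal logic is possible, including S5 and KD45. For simulation and the origin modality alone, this is every cube class. The simulation axioms need neither a consistency test nor auxiliary operators. In return, they apply to descriptions and not to arbitrary covers, and we check their side condition in polynomial time, not in the linear time favoured in [4].

The cost of simulation depends sharply on the frame class. Over K, satisfiability stays in PSPACE and formulas have modal equivalents of exponential size. Over multi-agent S5, satisfiability is non-elementary.

Two questions remain open here. The first is to axiomatize refinement over K4, KD4 and S4, where Proposition 2 rules out a reduction to modal logic. The second is to determine the exact complexity of SML for the other cube classes, notably KD45 and one-agent S5.
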